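# Steepest Ascent Takes Exponentially Many Steps on Directed Networks with Unit Capacities

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

A method of linear programming that may cut across the faces of the feasible polyhedron would seem to have an advantage over one confined to the edges. Thurber [12] proposed such a method in 1958. In its steepest form, which he compared to a falling pebble, one takes the feasible direction of greatest gain per unit of Euclidean length and follows it as far as possible. The same procedure underlies the gravitational method of Chang and Murty [2] and the least-squares primal-dual method [1]. See [9] for recent related work.

Morin, Prabhu and Zhang [11] showed that it can take exponentially many steps on general linear programs. On networks there is reason to expect better. If length is measured in the $\ell_1$ norm, steepest ascent becomes the shortest augmenting path method of Edmonds and Karp [5], or the minimum mean cycle method of Goldberg and Tarjan [7]. These are strongly polynomial, and a polynomial bound holds for every totally unimodular matrix [6]. The Euclidean method augments along an electrical flow, and so uses many paths at once.

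We show that it fails even on the simplest kind of network problem. There are directed networks with $m$ arcs, all of capacity 1, and with maximum flow 2, on which it takes $2^{\Omega(m)}$ steps from the zero flow. On these networks every simplex method makes at most two improving pivots. We know of no earlier superpolynomial bound for Euclidean steepest ascent on a totally unimodular program, even with large data.

The failure cannot be repaired by changing the step lengths or by moderate rescaling. Fix any $\ell_q$ norm with $1<q<\infty$. Let the method choose any feasible step lengths, and let it choose new arc conductances at every step, by any rule, within a ratio $\kappa$. On suitable networks it still needs $2^{m/(2\kappa)^{O(1)}}$ steps (Theorem 1).

The remaining theorems mark the limits of this result.

- A polynomially large $\kappa$ permits a single step on every network with unit capacities (Theorem 2).
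- For minimum cost flows, $\ell_1$ is the only $\ell_q$ norm that gives a polynomial method (Theorem 3).
- On totally unimodular programs with bounded variables and integer objective, suitable directions within relative Euclidean distance $\varepsilon$ of the steepest give a bound polynomial in the input size and $1/\varepsilon$ (Theorem 4).
- On the dual network problem, Euclidean steepest ascent is polynomial for small integer supplies and exponential in general (Theorem 5).

Doubling a path at each stage of a construction goes back to Klee and Minty, and for networks to Zadeh [13]. Klimm and Warode [8] use it for parametric electrical flows. Those network examples contain exponentially large numbers, whereas here the geometry of the network must supply all the scales. The interpretation of such programs by resistors and diodes is classical [3]. The fast electrical algorithm of Mądry [10] varies its resistances over a wide range, and Theorem 1 does not apply to it.

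## §2. The maximum flow problem

Let:

- a *network* be a directed graph with $m$ arcs, a source $s$ and a sink $t$;
- $D$ be the set of $f\in[0,1]^m$ that conserve flow at every node except $s$ and $t$;
- $L(f)$ be the net flow out of $s$;
- $S(f)$ be the cone of vectors $d$ such that $f+\lambda d\in D$ for some $\lambda>0$.

The problem is to maximize $L$ on $D$. An arc $e$ is *empty* if $f_e=0$ and *full* if $f_e=1$.

Given a norm, a *steepest direction* at a non-optimal $f$ is a nonzero $d\in S(f)$ maximizing $L(d)/\|d\|$. *Steepest ascent* repeatedly moves as far as possible in such a direction. For the Euclidean norm this is the procedure of [12, §10].

## §3. Electrical directions and their significance

Fix $1<q<\infty$, put $r=1/(q-1)$, and let $\kappa\ge1$. The Euclidean method corresponds to $r=\kappa=1$.

For a function $\pi$ on the nodes, called a *potential*, the *drop* on $e=(u,v)$ is $\delta_e=\pi(u)-\pi(v)$. For a direction $d$, we call $d_e$ the *current* in $e$. It is the rate at which the flow $f_e$ changes.

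**Definition.** A direction $d\in S(f)$ with $L(d)>0$ is *$\kappa$-electrical* at $f$ if there is a potential for which every arc is of one of two kinds:

- *open*: $d_e$ has the sign of $\delta_e$, and $|\delta_e|^r\le|d_e|\le\kappa|\delta_e|^r$;
- *blocked*: $d_e=0$, and either $e$ is empty and $\delta_e<0$, or $e$ is full and $\delta_e>0$.

A *$\kappa$-electrical path* is a sequence $f^0=0,f^1,f^2,\dots$ in $D$ such that each $f^{h+1}-f^h$ is $\kappa$-electrical at $f^h$.

Positive multiples of a $\kappa$-electrical direction are $\kappa$-electrical, so all feasible step lengths are allowed.

**Lemma 1.** A direction is $\kappa$-electrical if and only if it is steepest for some norm $(\sum w_e|d_e|^q)^{1/q}$ with $1\le w_e^{-r}\le\kappa$ for all $e$.

*Proof.* A steepest direction minimizes $\frac1q\sum w_e|d_e|^q$ over $S(f)$ with $L(d)$ fixed. This is a convex program with linear constraints. Its necessary and sufficient optimality conditions say that, for some potential, each arc is blocked or satisfies
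$$w_e|d_e|^{q-1}\operatorname{sgn}d_e=\delta_e .$$
This equation says that $d_e$ has the sign of $\delta_e$ and $|d_e|=w_e^{-r}|\delta_e|^r$. Both implications follow. ∎

The idea of the construction is as follows. An arc that has received flow will conduct backwards until that flow is used up, and then it suddenly stops. Charge-storage diodes behave in this way, and are used in electronics to multiply frequencies. We build a chain of identical stages, each with three such arcs, called valves, and prove three assertions.

3.1) At each instant, a stage is either filling its valves or draining them.

3.2) When a long period of draining follows a period of filling, the three valves become blocked one after another.

3.3) The next stage fills when the number of blocked valves is even, and drains when it is odd.

Thus each stage alternates twice as often as the one before it. Each newly blocked valve acts on the next stage much more strongly than the earlier ones did. This makes the draining periods long enough, and it prevents errors from accumulating along the chain.

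## §4. The network

Let
$$B=(8\cdot3^r\kappa)^2,\qquad H=\lceil B^6\rceil,\qquad K=H^4,\qquad \gamma=N^{-r},$$
where $N$ is an integer.

In §§4–6, $O(X)$ denotes a quantity of absolute value at most $K^CX$, with $C$ depending only on $q$. This absorbs $\kappa$, $B$, $H$ and all constants depending on $q$. We take $N$ to be a power of $K$, with an exponent depending only on $q$, so large that the finitely many kinds of error term below are negligible where we say so. None of these terms depends on the number of stages.

For a positive integer $c$ and $h\in\{2,3\}$, a *link of conductance $c\gamma^h$* from $u$ to $v$ consists of $c$ directed paths from $u$ to $v$. Each has $N^h$ arcs and its own new interior nodes.

There are stages $0,1,\dots,k$. For $1\le j\le k$, stage $j$ has nodes $a_j,b_j,x_{j1},x_{j2},x_{j3}$ and the following connections, for $i=1,2,3$:

- single arcs $a_j\to b_j$ and $b_j\to b_{j-1}$;
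- a single arc $b_j\to x_{ji}$, the *$i$th valve*;
- an *upper link* $a_j\to x_{ji}$ of conductance $H^{4-i}\gamma^2$;
- a *lower link* $x_{ji}\to b_{j-1}$ of conductance $\gamma^2$.

Stage 0 has nodes $a_0,b_0,x_{01}$. It has an upper link $a_0\to x_{01}$ of conductance $H\gamma^2$, and a single arc $x_{01}\to b_0$, the *trigger*.

Write $x_{j0}=a_j$. For $0\le j<k$, each node $x_{ji}$, including $x_{j0}$, is joined to the next stage by links called the *taps* of stage $j$:

- $x_{ji}\to a_{j+1}$, of conductance $K^i\gamma^3$;
- if $i$ is even, also $x_{ji}\to b_{j+1}$, of conductance $K^{i+1}\gamma^3$.

The interior nodes of a link belong to the stage of that link. The sink is $t=b_0$. The source $s$ is joined to $a_0$ by two paths of two arcs each. All capacities are 1.

There are at most $(2\kappa)^Ck$ arcs, with $C$ depending only on $q$. Only two arcs leave $s$, and the routes $a_0\to x_{01}\to t$ and $a_0\to b_1\to t$ share no arc. Hence the maximum flow is 2.

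## §5. The currents at one instant

Call $f$ *regular* if no arc is full, except possibly the trigger and the four arcs between $s$ and $a_0$. Throughout this section $f$ is regular, $d$ is $\kappa$-electrical at $f$ with potential $\pi$, and $L(d)=1$.

Every nonzero current runs from higher to lower potential. Hence $d$ is a convex combination of descending paths from $s$ to $t$, which may traverse arcs backwards. In particular $|d_e|\le1$ for all $e$, and $\pi(a_0)>\pi(b_0)$.

**Lemma 2.** Let a link have conductance $c\gamma^h$, total drop $\Delta$ and total current $J$. If $\Delta\ge0$, then
$$c\gamma^h\Delta^r\le J\le\kappa c\gamma^h\Delta^r .$$
If $\Delta<0$, then $-\kappa c\gamma^h|\Delta|^r\le J\le0$. The same bounds, with $c=1$, hold for each of its paths.

*Proof.* All arcs of one path carry the same current $z$. If $z\ne0$, they are all open. Their drops have the sign of $z$ and absolute values between $(|z|/\kappa)^{1/r}$ and $|z|^{1/r}$. Adding the $N^h$ drops gives the bounds. If $z=0$, no arc has a positive drop, since none is full, and so $\Delta\le0$. Now sum over the paths. ∎

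**Lemma 3.** Let $W$ be a set of nodes of the stages, containing neither $a_0$ nor $b_0$. Every potential in $W$ lies between the least and the greatest potential of the neighbours of $W$ outside $W$.

*Proof.* Suppose the set $Z$ of nodes of $W$ above that greatest potential is nonempty. No current enters $Z$. From any node of $Z$ there is a directed path to $t$ avoiding the trigger. An arc by which this path leaves $Z$ is not full and has positive drop, so it carries positive current. This contradicts conservation. For the lower bound argue in the same way, using a directed path from $a_0$. ∎

We use this in two forms.

(5.1) For $j\ge1$, all potentials in stages $j,\dots,k$ lie in the range spanned by those of $a_j,b_j,b_{j-1}$. For $j=0$ the same holds with $a_0,b_0$.

(5.2) All potentials in stages $j+1,\dots,k$ lie in the range spanned by those of $b_j$ and the nodes $x_{ji}$, $i\ge0$.

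For (5.1), take all nodes of the stages named except $a_j,b_j$. For (5.2), take the stages named together with the interior nodes of the taps of stage $j$.

**Definition.** Put
$$U_j=\pi(a_j)-\pi(b_j),\qquad V_j=\pi(b_j)-\pi(b_{j-1})\quad(j\ge1),$$
and put $I_j=U_j^r$ when $U_j>0$. A stage $j\ge1$ with $U_j,V_j>0$ is

- *filling* if $K/B\le(V_j/U_j)^r\le BK$;
- *draining* if $(V_j/U_j)^r\le B$.

When $U_j>0$, a node $x_{ji}$ is

- *high* if $U_j/2\le\pi(x_{ji})-\pi(b_j)\le U_j$;
- *low* if $|\pi(x_{ji})-\pi(b_j)|^r\le K^2\gamma^2I_j$.

The two alternatives in each pair exclude one another, and $x_{j0}$ is high. Stage $j$ has *index* $\ell$ if $U_j>0$, each $x_{ji}$ is high or low, and $\ell$ is the largest $i$ for which $x_{ji}$ is high.

**Lemma 4.** Let $j\ge1$ and $1\le i\le3$, and let $z$ be the current in the $i$th valve of stage $j$.

a) If the stage is filling, then $x_{ji}$ is low and
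$$\frac K{4B}\le\frac z{\gamma^2I_j}\le4\kappa BK .$$

b) If the stage is draining and the valve is not empty, then $x_{ji}$ is low and
$$\frac{H^{4-i}}4\le\frac{-z}{\gamma^2I_j}\le4\kappa H^{4-i}.$$

c) If the stage is draining and the valve is empty, then $z=0$ and $x_{ji}$ is high.

*Proof.* Omit the subscript $j$ and write $x=x_{ji}$. By (5.1), every link of the stage has a drop of absolute value at most $U+V$, where $(U+V)^r\le2^rBKI$. Also by (5.1), the currents $J^+$ and $J^-$ in the upper and lower links at $x$ are nonnegative. The taps carry $O(\gamma^3I)$, so conservation at $x$ gives
$$z=J^--J^++O(\gamma^3I).\tag{5.3}$$
In particular,
$$|z|\le2^{r+1}\kappa BH^3K\gamma^2I\le K^2\gamma^2I .$$

Suppose first that the valve is open. Then $|\pi(x)-\pi(b)|^r\le|z|$, so $x$ is low. The drops on the upper and lower links therefore differ from $U$ and $V$ by a negligible multiple of $U$. By Lemma 2,
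$$\tfrac12H^{4-i}\le\frac{J^+}{\gamma^2I}\le2\kappa H^{4-i}.$$
Likewise $J^-/(\gamma^2I)$ lies in $[K/(2B),\,2\kappa BK]$ if the stage is filling, and in $[0,\,2\kappa B]$ if it is draining. Since $H\ge16\kappa B$, equation (5.3) gives the bounds of a) in the first case and those of b) in the second.

Suppose next that the valve is blocked. Then it is empty, $z=0$, and $\pi(x)>\pi(b)$. If the stage were filling, we would have $J^-\ge\gamma^2KI/B$ and $J^+\le\kappa H^3\gamma^2I$, contrary to (5.3). So it is draining, and $(U+V)^r\le2^rBI$. Then
$$H\gamma^2\bigl(\pi(a)-\pi(x)\bigr)^r\le J^+=J^-+O(\gamma^3I)\le2^{r+1}\kappa B\gamma^2I .$$
Since $H\ge2^{2r+1}\kappa B$, we obtain $0\le\pi(a)-\pi(x)\le U/2$. Thus $x$ is high.

It follows that the valve is open in cases a) and b). In case c) it cannot be open, for then an empty arc would have negative current. ∎

**Lemma 5.** Suppose that stage $j<k$ has index $\ell$. Then stage $j+1$ is filling if $\ell$ is even and draining if $\ell$ is odd. Moreover
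$$B^{-1}\gamma^3K^\ell I_j\le I_{j+1}\le B\gamma^3K^\ell I_j .$$

*Proof.* Omit the subscript $j$, use primes for stage $j+1$, and set $\pi(b)=0$. Let $J_a$ and $J_b$ be the total currents in the taps ending at $a'$ and $b'$. Let $y_1$ and $y_2$ be the currents in $a'\to b'$ and $b'\to b$. Conservation at $a'$, and conservation summed over stages $j+1,\dots,k$, give
$$y_1=J_a-R_1,\qquad y_2=J_a+J_b-R_2 .\tag{5.4}$$
Here $R_1$ is the total current in the links leaving $a'$, and $R_2$ is the total current in the lower links of stage $j+1$.

We estimate $R_1$ and $R_2$ twice. By (5.2), the potentials of the later stages lie between $-(K^2\gamma^2I)^{1/r}$ and $U$. Thus every term of (5.4) is $O(\gamma^2I)$. An arc that is not full and has positive drop is open, so this bounds from above the drops on $a'\to b'$ and $b'\to b$. Together with the lower bound from (5.2), we obtain
$$|\pi(a')|,\ |\pi(b')|\le\omega,\qquad\text{where }\omega^r=O(\gamma^2I).$$
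Now (5.1), applied to stage $j+1$, shows that the drops on its links are at most $2\omega$ in absolute value. Hence
$$R_1,\ R_2=O(\gamma^4I).$$

A tap from a low node of stage $j$ carries $O(\gamma^5I)$. A tap from a high node has drop between $U/3$ and $2U$, so its current is between $3^{-r}I$ and $2^r\kappa I$ times its conductance.

The taps from high nodes to $a'$ have total conductance between $\gamma^3K^\ell$ and $2\gamma^3K^\ell$. Those from high nodes to $b'$ have total conductance between $\gamma^3K^{\ell+1}$ and $2\gamma^3K^{\ell+1}$ if $\ell$ is even, and at most $2\gamma^3K^\ell$ if $\ell$ is odd.

Put $G_1=\gamma^3K^\ell I$. Put $G_2=KG_1$ if $\ell$ is even and $G_2=G_1$ if $\ell$ is odd. The error terms are negligible in comparison with $G_1$, so (5.4) yields
$$\tfrac12\,3^{-r}G_h\le y_h\le2^{r+3}\kappa G_h\qquad(h=1,2).$$
Both arcs are therefore open, and $U',V'>0$. Further, $U'^r/G_1$ and $V'^r/G_2$ both lie in $[B^{-1/2},B^{1/2}]$. All the assertions follow. ∎

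**Lemma 6.** If the trigger is not full, then stage 0 has index 0 and $\gamma^2I_0\le1$. If it is full, then its current is zero, stage 0 has index 1, and $1=O(\gamma^3I_0)$.

*Proof.* By (5.1), the trigger has nonnegative drop, and the taps of stage 0 carry $O(\gamma^3I_0)$. The links leaving $a_0$ carry nonnegative currents, whose sum is 1.

If the trigger is not full, it is open. Its current is at most $\kappa H\gamma^2I_0+O(\gamma^3I_0)$, so $x_{01}$ is low. The upper link then carries at least $H\gamma^2I_0/2$, and this is at most 1.

If the trigger is full, its current is nonpositive by feasibility and nonnegative by the sign of its drop. Hence it is zero. The upper link then carries only $O(\gamma^3I_0)$, so $(\pi(a_0)-\pi(x_{01}))^r=O(\gamma I_0)$ and $x_{01}$ is high. The whole unit of current passes through the taps, which gives the last assertion. ∎

Starting with Lemma 6 and applying Lemmas 5 and 4 alternately, we see that every stage $j\ge1$ is filling or draining and has an index.

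## §6. The number of steps

Consider a $\kappa$-electrical path that reaches value at least $3/2$. Join its points by segments, and use the value $\theta=L(f)$ as time. On each step fix the direction $d$, normalized by $L(d)=1$, and one potential for it.

Each step occupies a half-open interval of time. Its direction and potential satisfy the definition of §3 throughout that interval, because the flow in a blocked arc does not change. So §5 applies at every regular instant.

**Lemma 7.** The flow is regular throughout $[0,3/2)$. The trigger becomes full at a time $\theta_1\in[1,5/4]$ and stays full for the rest of this interval.

*Proof.* Consider the times before the first irregular one. The $H$ paths of the upper link of stage 0 carry currents within a factor $\kappa$ of one another, with sum at most 1. Each therefore carries at most $\kappa/H$, and cannot be full by time $3/2$.

While the trigger is not full, the taps of stage 0 carry $O(\gamma^3I_0)=O(\gamma)$, by Lemma 6. Every path in the decomposition of $d$ that meets a later stage passes through one of these taps. So all arcs of these taps and of the later stages carry $O(\gamma)$, and the trigger carries $1-O(\gamma)$.

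No current exceeds 1, so the trigger is not full before time 1. Consequently, up to time $3/2$, the flow in each arc of the taps and later stages is at most $O(\gamma)+1/2<1$. There is thus no irregular time in $[0,3/2)$. The estimate of the trigger current gives $\theta_1\le5/4$, and Lemma 6 shows that the trigger stays full. ∎

Each stage has its own clock. For an interval $E$, let
$$|E|_j=\int_EI_j\,d\theta .$$

**Lemma 8.** For $1\le j\le k$, the interval $[0,3/2)$ is the union of $2^j$ consecutive nonempty intervals on which stage $j$ is alternately filling and draining, beginning with filling. If $F$ is one of the filling intervals and $F'$ is the interval after it, then $|F'|_j\ge K|F|_j$.

*Proof.* By Lemmas 5–7, stage 1 is filling on $[0,\theta_1)$, where $I_1=O(\gamma)$. It is draining on $[\theta_1,3/2)$, where $1=O(I_1)$. The second interval has length at least $1/4$. This proves the case $j=1$.

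Assume the lemma for some $j<k$, and take its pairs $F,F'$ in order. Suppose that the valves of stage $j$ are empty when $F$ begins. This is true for the first pair, and we shall see that it holds again when $F'$ ends.

Put $\alpha=|F|_j$ and $\Lambda=16\kappa B$. By our choice of constants,
$$H\ge4\Lambda^2B^2 .$$

By Lemma 4a), at the end of $F$ each valve holds a flow between $\gamma^2K\alpha/(4B)$ and $4\kappa B\gamma^2K\alpha$. By Lemma 4b), the $i$th valve then empties after a further clock time $\alpha_i$, where
$$H^i\alpha/\Lambda\le\alpha_i\le\Lambda H^i\alpha .$$
There is time for this within $F'$, because $\Lambda H^3\alpha\le K\alpha/2$. Also $\alpha_{i+1}\ge2\alpha_i$. By Lemma 4c), an emptied valve remains empty for the rest of $F'$, as required.

Thus $F\cup F'$ splits into four consecutive nonempty intervals $E_0,E_1,E_2,E_3$, with stage $j$ having index $\ell$ on $E_\ell$. Their clock lengths satisfy
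$$|E_0|_j\le2\Lambda H\alpha,\quad|E_1|_j\ge\frac{H^2\alpha}{2\Lambda},\quad|E_2|_j\le\Lambda H^3\alpha,\quad|E_3|_j\ge\frac{H^4\alpha}2 .$$
By Lemma 5, stage $j+1$ fills on $E_0$ and $E_2$, and drains on $E_1$ and $E_3$. The same lemma gives, for $\ell=0,2$,
$$\frac{|E_{\ell+1}|_{j+1}}{|E_\ell|_{j+1}}\ge\frac K{B^2}\cdot\frac{|E_{\ell+1}|_j}{|E_\ell|_j}\ge\frac K{B^2}\cdot\frac H{4\Lambda^2}\ge K .$$
This completes the induction. ∎

**Theorem 1.** For each $1<q<\infty$ there is a constant $C$ with the following property. For every $\kappa\ge1$ and every integer $k\ge1$ there is a directed network with at most $(2\kappa)^Ck$ arcs, all of capacity 1, and with maximum flow 2, in which every $\kappa$-electrical path from the zero flow needs at least $2^k$ steps to reach the value $3/2$.

*Proof.* Take the network of §4. Whether stage $k$ is filling or draining depends only on the potential, which is constant on each step. By Lemma 8 there are at least $2^k$ steps. ∎

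**Corollary 1.** On directed networks with at most $m$ arcs and unit capacities, the greatest number of steps of Euclidean steepest ascent from the zero flow is $2^{\Theta(m)}$.

*Proof.* The lower bound is Theorem 1 with $q=2$ and $\kappa=1$. For the upper bound, $D$ has at most $3^m$ nonempty faces, and no face supplies the direction of two steps [12, Corollary 4]. ∎

The vertices of $D$ are integral, so in our networks $L$ takes only the values $0,1,2$ at vertices. This justifies the comparison with the simplex method in §1. Thurber's algorithm with a free choice of face includes moves along edges, and Theorem 1 makes no claim about that freer rule.

**Corollary 2.** For each $1<q<\infty$ there is a $c>0$ such that, for all large $m$, some network with at most $m$ arcs and unit capacities requires at least $2^{\lfloor\sqrt m\rfloor}$ steps of every $m^c$-electrical path that reaches a maximum flow.

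*Proof.* In Theorem 1 take $c=1/(3C)$, $\kappa=m^c$ and $k=\lfloor\sqrt m\rfloor$. ∎

## §7. Large weights and the two extreme norms

The exponent $c$ in Corollary 2 cannot be arbitrarily large.

**Theorem 2.** Let a network with unit capacities have $n$ nodes, $m$ arcs and positive maximum flow. For $1<q<\infty$ and $\kappa=mn^r$, some maximum flow is a $\kappa$-electrical direction at zero.

*Proof.* Let $g$ minimize $\frac12\sum g_e^2$ among maximum flows. The optimality conditions give a potential such that $g_e$ is the point of $[0,1]$ nearest to $\delta_e$. So the support of $g$ is exactly the set of arcs with positive drop.

Write $g$ as a convex combination of integral maximum flows, with positive coefficients. Choose at most $m$ of these that together cover its support. Their average $g'$ has the same support, and its nonzero entries lie in $[1/m,1]$.

Replace each value of the potential by its rank among the distinct values. The signs of the drops are unchanged, and the positive drops now lie in $[1,n]$. On the support, $g'_e/\delta_e^r$ lies in $[1/\kappa,1]$. After rescaling the potential, all these arcs are open. Every other arc is blocked, or has zero drop and zero current. ∎

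This is a statement of existence, since the weights are obtained from a solution.

We next allow arbitrary integer capacities and a general integer linear objective, that is, the minimum cost flow problem.

**Theorem 3.** Let $1\le q\le\infty$. For $q=1$, with ties resolved in favour of a single cycle, $\ell_q$ steepest ascent solves minimum cost flow problems in polynomially many steps. For $q>1$ it does not, however ties are resolved.

*Proof.* Let $q=1$ and regard the problem as a circulation problem. A feasible direction is a nonnegative combination of residual cycles agreeing with it in sign, so a cycle of greatest mean gain is steepest. Cancelling such cycles takes polynomially many steps [7]. The case $1<q<\infty$ is Theorem 1.

For $q=\infty$ we use Zadeh's example [13], in the form of the counting gadget of [4]. For each $k$ it is a network with $O(k)$ arcs and nonnegative data of $O(k)$ bits. In it the least cost $c(\theta)$ of a flow of value $\theta$ is a convex function with $2^k$ linear pieces.

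Put a single new arc of large capacity before its source. Maximize $ML(f)-\operatorname{cost}(f)$, where $M$ exceeds every slope of $c$. Because of the new arc, $\|d\|_\infty\le1$ implies $L(d)\le1$.

Suppose that $f$ has least cost for its value $\theta$, as the zero flow does, and that $\theta$ is not maximal. Let $\sigma$ be the right derivative of $c$ at $\theta$. By convexity, every feasible direction satisfies $\operatorname{cost}(d)\ge\sigma L(d)$. A cheapest augmenting path has norm 1, value 1 and cost $\sigma$. Hence every steepest direction of norm 1 has value 1 and cost $\sigma$.

Along the step, the cost thus follows a supporting line of $c$. So the flow remains of least cost, and the step lies within one linear piece. At least $2^k$ steps are needed. ∎

## §8. Motion in a nearly steepest direction

Theorem 1 allows every conductance to be changed by a large factor, but it does not allow small currents to be discarded. We now show that discarding them suitably removes the difficulty. The division into phases follows the idea of Dinitz's blocking flows and of [7].

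For an objective $p\cdot x$ on a polyhedron, let $v(x)$ be the Euclidean projection of $p$ on the cone of feasible directions at $x$. It vanishes exactly at optimal points. Elsewhere it is the steepest direction, and its length $|v(x)|$ is the greatest gain per unit distance. The following standard property of projections is a quantitative form of [12, Theorem 9].

**Lemma 9.** Let $v=v(x)$ and $w=v(x')$. Suppose that every constraint tight at $x$ whose normal is orthogonal to $v$ is also tight at $x'$. Then
$$|v-w|^2\le|v|^2-|w|^2 .$$

*Proof.* The vector $p-v$ is a nonnegative combination of the outer normals of those constraints. Hence $(p-v)\cdot w\le0$, and $|w|^2=p\cdot w\le v\cdot w$. Expand $|v-w|^2$. ∎

**Theorem 4.** Let $A$ be totally unimodular with $m$ columns, let $p\ne0$ be integral, and let $0<\varepsilon<1$. Consider maximizing $p\cdot x$ subject to $Ax=b$ and $0\le x\le u$, with $u$ finite. From any feasible point an optimum can be reached in at most
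$$m\bigl(1+4m^2\varepsilon^{-2}\ln(m|p|^2)\bigr)$$
steps, each going as far as possible in a direction $d$ with $|d-v(x)|\le\varepsilon|v(x)|$.

*Proof.* By total unimodularity, each $w\in\ker A$ is a nonnegative combination of vectors of $\ker A$ with entries $0,\pm1$, whose nonzero entries have the signs of the corresponding entries of $w$. Call these vectors circuits. They are feasible directions whenever $w$ is.

Put $\eta=\varepsilon/(2m)$. At the beginning of a phase, record $v=v(x)$. The phase continues as long as the current steepest direction $w$ satisfies $|w-v|\le\eta|v|$.

To make a step, call a coordinate $e$ *bad* if $w_ev_e\le0$. Decompose $w$ into circuits, delete those that use a bad coordinate, and let $d$ be the remaining sum. On a bad coordinate $|w_e|\le|w_e-v_e|$, so
$$|d-w|\le\sqrt m\sum_{e\text{ bad}}|w_e|\le m\eta|v|\le\varepsilon|w| .$$
Thus $d$ is a nonzero feasible direction of the required kind.

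During the phase a coordinate moves only in the direction of the sign of $v_e$. Each step brings some coordinate to a bound, where it then stays. Hence a phase has at most $m$ steps.

Coordinates with $v_e=0$ do not move, so Lemma 9 applies. At the end of the phase it gives $|w|^2\le(1-\eta^2)|v|^2$.

At a non-optimal point some feasible circuit has gain at least 1, so $|v(x)|^2\ge1/m$. Initially $|v(x)|\le|p|$. There are therefore at most $1+\eta^{-2}\ln(m|p|^2)$ phases. ∎

## §9. The dual network problem

The dual of a transshipment problem on $n$ nodes has the form
$$\text{maximize }p\cdot x\quad\text{subject to}\quad x_i-x_j\le c_{ij}\ \text{ for each arc }(i,j),\tag{9.1}$$
where $p$ is the vector of supplies. Euclidean steepest ascent on (9.1) is the outer iteration of the least-squares primal-dual method [1]. Here, in contrast to Theorem 1, small data do guarantee a short path.

**Theorem 5.** a) If $p$ is integral and (9.1) has an optimum, Euclidean steepest ascent reaches an optimum from any feasible point in at most $n^4|p|^2$ steps. In particular the dual of the assignment problem needs at most $n^5$ steps, whatever the costs.

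b) For each $k\ge2$ there is a program (9.1) having an optimum, with $n=2k+3$ and integer data of $O(k\log k)$ bits, on which it takes at least $2^k$ steps from $x=0$.

*Proof.* With $v=v(x)$, we have
$$p-v=\sum y_{ij}(e_i-e_j),\qquad y\ge0,\tag{9.2}$$
where $y_{ij}>0$ only on tight arcs with $v_i=v_j$. On each connected component of the support of $y$, counting isolated nodes, $v$ is constant and equals the mean of $p$.

a) The coordinates of $v$ are thus fractions with denominators at most $n$. Each step changes $v$, and so changes some coordinate by at least $n^{-2}$. By Lemma 9, $|v|^2$ decreases by at least $n^{-4}$.

b) Regard the coordinates as particles on a line, moving with velocity $v(x)$. The velocity is constant during each step.

Suppose we have a system of $n$ particles, with all $c_{ij}>0$ and all $|p_i|\le M$. Suppose that, started from $0$, its velocity changes at least $R$ times before time $T$. To begin, take $p=(1,-1)$, the constraint $x_1-x_2\le1$, and $M=T=R=1$.

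Add particles $P$ and $Q$ with
$$p_P=(3n+2)M,\qquad p_Q=-(3n+6)M .$$
Put $T_1=(3n+3)T$, and impose
$$x_P-x_i\le MT_1\ \text{ for each old particle }i,\qquad x_P-x_Q\le(6n+8)MT_1 .$$
No new constraint is tight before time $T$, so the old system first makes its $R$ changes.

Consider the time before the constraint between $P$ and $Q$ becomes tight. Averaging over the component of $P$ gives $2M\le v_P\le p_P$. Say that an old particle *touches* $P$ if its new constraint is tight. Such a particle has velocity at least $v_P>M$. It must therefore lie in the component of $P$, and it continues to touch $P$.

Every other old particle has velocity at most $M$. For otherwise, sum (9.2) over the set $Z$ of non-touching old particles with velocity above $M$. The sum is negative, so $y_{ji}>0$ for some $i\in Z$ and $j\notin Z$. Then $v_j=v_i>M$, and $j\ne P$ because $i$ does not touch $P$. So $j$ touches $P$, which gives $x_j\le x_i$. This contradicts $x_j-x_i=c_{ji}>0$.

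Hence $x_P-x_i$ grows at rate at least $M$ until $i$ touches $P$. By time $T_1$ all old particles touch $P$ and have equal coordinates. They are back in their starting position, up to translation.

The constraint between $P$ and $Q$ becomes tight between times $T_1$ and $2T_1$. From then on, the projection of $p$ computed without the constraints $x_P-x_i\le MT_1$ gives $P$ and $Q$ the velocity $-2M$. It gives the old particles their original motion, with velocities at least $-M$. This motion satisfies the omitted constraints, so it is the actual motion. The old system therefore makes its $R$ changes again.

We have replaced $(n,R,M,T)$ by
$$\bigl(n+2,\ 2R,\ (3n+6)M,\ (6n+7)T\bigr).$$
After $k$ rounds, add one last particle $z$ with $p_z=-\sum p_i$ and constraints $|x_z-x_i|\le(n+1)MT$. These bound the objective and are not tight before time $T$. The resulting program has all the stated properties. ∎
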